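\documentclass[envcountsect,envcountsame,runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\Skip}{\mathbf{Skip}}
\newcommand{\Stop}{\mathbf{Stop}}
\newcommand{\Chaos}{\mathbf{Chaos}}
\newcommand{\Miracle}{\mathbf{Miracle}}
\newcommand{\while}[2]{\mathbf{while}~#1~\mathbf{do}~#2}
\newcommand{\ext}{\mathbin{\Box}}
\newcommand{\seqc}{\mathbin{;}}
\newcommand{\cond}[3]{#1 \lhd #2 \rhd #3}
\newcommand{\cat}{\mathbin{{}^\frown}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\fin}{\mathit{end}}

\begin{document}

\title{Deciding Refinement of Polynomial Reactive Programs against Specifications of Bounded Nondeterminism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Refinement of Polynomial Reactive Programs}
\institute{}
\maketitle

\begin{abstract}
Reactive programs with infinite state can be verified by calculating their contracts, but the user must supply the loop invariants. We remove this step for polynomial programs. These are sequential programs with input, output, internal and external choice, and productive loops, which compute with addition, multiplication and list concatenation, and branch only on finite-valued variables. We prove that failures-divergences refinement between such programs is decidable if the specification has a uniform bound on the number of values it may output next. Its hidden nondeterminism may be unbounded, and the implementation needs no bound at all. Every such refinement that holds has a computable invariant made of polynomial equations. Without the bound the problem is undecidable. The method also decides equivalence of finite-valued copyful streaming string transducers, and decomposes each $k$-valued one into $k$ deterministic ones.
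\end{abstract}

\section{Introduction}

A reactive program interleaves computation on its own state with communication. In CSP~\cite{Roscoe} and \emph{Circus}~\cite{Circus} its correctness is stated as a refinement $S \sqsubseteq P$, where the specification $S$ is usually nondeterministic, so that design decisions are left to the implementation $P$. A model checker decides refinement by following the set of all states that $S$ may occupy after each trace. When the state holds numbers or lists, there are infinitely many such sets, and their sizes have no bound.

Foster, Ye, Cavalcanti and Woodcock~\cite{FYCW18,FYCW21} handle infinite state by calculation. They reduce a program to a \emph{reactive contract}, whose pre-, peri- and postcondition describe its non-divergent, quiescent and terminated observations. The calculation is automatic. To finish a proof about a loop, however, the user has to find an invariant. It is natural to ask when an invariant exists in a tractable assertion language, and whether an algorithm can find it.

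In this paper we give an answer for \emph{polynomial programs}. They are built from the sequential operators of~\cite{FYCW18}, with finite choices, inputs over infinite types, and productive loops. Their assignments and outputs are polynomials, which covers nonlinear arithmetic and list concatenation. Their conditions inspect only finite-valued variables. Call $S$ \emph{$k$-bounded} if, after any trace, it can produce at most $k$ different values on a given channel with a given input. Final states count as outputs. Our main result (Theorem~\ref{thm:main}) is the following.

\begin{quote}
There is an algorithm that takes polynomial programs $S$ and $P$ and a number $k \ge 1$, always terminates, and either decides $S \sqsubseteq P$ or correctly reports that $S$ is not $k$-bounded. So refinement is decidable for specifications that are $k$-bounded for some $k$, even if $k$ is not known.
\end{quote}

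The hypothesis restricts only what $S$ shows in its next step. A $2$-bounded specification can occupy exponentially many states after a trace, and can have exponentially many traces for one sequence of inputs. The central step of the proof is that these states nevertheless exhibit only boundedly many behaviours. It is therefore enough to follow a fixed number of states of $S$. We do not have to know in advance which ones: the choice is a move in a game whose winning positions are defined by polynomial equations. Those equations are the invariant. We also show that the choice can be made by a finite automaton that never reads the data.

This last fact has a consequence in automata theory. Equivalence of finite-valued streaming string transducers is decidable~\cite{MP19}, and they decompose into deterministic ones~\cite{FJLMPW25}. Both results assume that registers are never copied. We prove both for transducers that may copy, and for polynomial automata in general, though without the elementary complexity bounds of~\cite{FJLMPW25}.

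We proceed as follows. \S\ref{sec:prelim} fixes the data, the semantics and the language. \S\ref{sec:machines} calculates a finite symbolic machine for each program. \S\ref{sec:games} solves polynomial games. \S\ref{sec:width} bounds the number of behaviours of a bounded specification. \S\ref{sec:decide} gives the decision procedure. \S\ref{sec:limits} extends it to certain implementations that branch on data, and shows that the hypotheses cannot simply be dropped. \S\ref{sec:trans} treats transducers. \S\ref{sec:concl} discusses related work.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Polynomials.} Fix an infinite field $K$ and a computable subfield $K_0$. Polynomials that an algorithm receives or produces have coefficients in $K_0$. A subset of $K^m$ is \emph{closed} if it is the set of common zeros of some polynomials over $K$. It is \emph{dense} if no nonzero polynomial over $K$ vanishes on it. A nonempty set is \emph{irreducible} if, whenever finitely many closed sets cover it, one of them contains it. We use the following standard facts; see~\cite{CLO} for background.

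\begin{theorem}\label{thm:facts}
\begin{enumerate}
\item Closed sets are preserved by finite unions, intersections, preimages under polynomial maps, and the operation $Y \mapsto \{z \mid \forall v \in T.\ (z,v) \in Y\}$ for dense $T$.
\item Every ascending chain of ideals of $K_0[z_1,\dots,z_m]$ is eventually constant, and membership in a finitely generated ideal is decidable.
\item Every closed set is a finite union of irreducible closed sets.
\item Dense sets are irreducible, and products of dense sets are dense. Products and polynomial images of irreducible sets are irreducible.
\end{enumerate}
\end{theorem}

\noindent The operations in item~1 are effective on finite lists of defining polynomials. We respectively multiply them, collect them, substitute into them, and extract the coefficients of the monomials in $v$.

A \emph{type} is a dense subset of some $K^d$. Examples are $\mathbb{N}$, $\mathbb{Z}$, $\mathbb{Q}$ and $\mathbb{R}$, each inside a field containing it, and the one-point type $K^0$. Lists of integers form a type over $K = \mathbb{Q}(\xi)$, with $\xi$ an indeterminate. We encode $\langle a_1,\dots,a_\ell\rangle$ as $(\xi^\ell, \sum_i a_i\xi^{i-1})$, in the manner of~\cite{SMK18,BDSW17}. The encoding is injective. Its image is dense, since it contains the product of the infinite sets $\{\xi^\ell \mid \ell \ge 1\}$ and $\mathbb{Z}$. The empty list is $(1,0)$, the singleton $\langle a\rangle$ is $(\xi,a)$, and concatenation sends $(u,p)$ and $(u',p')$ to $(uu', p+up')$. Head and tail are not available.

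\smallskip
\noindent\textbf{Reactive Contracts.} We restate the semantics of~\cite{FYCW18} with sets. For each initial state, a contract has
\begin{itemize}
\item a set of \emph{divergences}, the traces that violate its precondition, which is closed under extension;
\item a set of \emph{quiescent observations} $(t,X)$, where $t$ is a trace and $X$ a set of refused events;
\item a set of \emph{terminated observations} $(t,s')$, where $s'$ is a final state.
\end{itemize}
We have $S \sqsubseteq P$ if, from every initial state, each divergence of $P$ is one of $S$, and each quiescent or terminated observation of $P$ is one of $S$ unless its trace is a divergence of $S$.

$\Miracle$ has no observations, and $\Chaos$ diverges on every trace. $\Stop$ has just the quiescent observations $(\langle\rangle,X)$. The assignment $\langle\sigma\rangle$ has just the terminated observation $(\langle\rangle,\sigma(s))$ from state $s$, and $\Skip$ is $\langle \mathit{id}\rangle$. The operators act as follows.
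\begin{itemize}
\item $P \sqcap Q$ takes the union of each of the three sets.
\item $P \ext Q$ does the same, except that a quiescent observation with an empty trace must belong to both operands.
\item $P \seqc Q$ has the divergences and quiescent observations of $P$. It also has each terminated observation of $P$ continued by any observation of $Q$ from the state reached.
\item $\cond{P}{b}{Q}$ behaves as $P$ from states satisfying $b$, and as $Q$ from the others.
\end{itemize}
A contract is \emph{productive} if no terminated observation has an empty trace. For productive $P$, the contract of $\while{b}{P}$ is calculated in~\cite[\S6]{FYCW18}. Its observations begin with finitely many terminated observations of $P$, each from a state satisfying $b$. If $b$ is false in the state reached, the loop terminates. Otherwise a divergence or quiescent observation of $P$ follows.

\smallskip
\noindent\textbf{Polynomial Programs.} A state is a pair $(\gamma,x) \in \Gamma \times T_0$. The finite set $\Gamma$ holds the values of the \emph{control variables}, and the type $T_0 \subseteq K^n$ holds the \emph{data}. There are finitely many channels. An event on channel $c$ has the form $c.v.w$, where the input $v$ belongs to a type $T_c$, and the output $w$ is a vector over $K$ whose length depends on $c$. Either field may be trivial, and is then omitted.

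\begin{definition}
Polynomial programs are generated by
\begin{align*}
P ::={}& \Stop \mid \Chaos \mid \Miracle \mid \langle\sigma\rangle \mid c?v!e \to \langle\sigma\rangle \\
&\mid P \seqc P \mid P \sqcap P \mid P \ext P \mid \cond{P}{b}{P} \mid \while{b}{P}.
\end{align*}
Loop bodies are productive, and conditions $b$ depend only on $\gamma$. For each $\gamma$, an output $e$ is a polynomial map of $(x,v)$. For each $\gamma$, an update $\sigma$ consists of a new control value and a polynomial map of $x$, or of $(x,v)$ in a prefix, that preserves $T_0$.
\end{definition}

\noindent The prefix is the external choice over $v \in T_c$ of the event $c.v.e(x,v)$ followed by the update. We write $c!e \to P$ for $(c!e \to \Skip) \seqc P$.

\begin{example}\label{ex:shards}
A service reads integers and reports the sum of their pairwise products. The specification stores each input in either of two shards. It may report a value that is one input out of date. Let $U$ abbreviate $p_1+p_2+s_1s_2$.
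\begin{align*}
A_i ={}& \mathit{inp}?v \to s_i,p_i := s_i+v,\ p_i+s_iv \qquad (i = 1,2)\\
\mathit{Spec} ={}& s_1,p_1,s_2,p_2 := 0,0,0,0 \seqc \mathbf{while}~\mathit{true}~\mathbf{do}\\
&\quad \bigl(r := U \seqc (A_1 \sqcap A_2) \seqc (\Skip \sqcap r := U) \seqc \mathit{req} \to \mathit{out}!r \to \Skip\bigr)\\
\mathit{Impl} ={}& s,p := 0,0 \seqc \mathbf{while}~\mathit{true}~\mathbf{do}\\
&\quad \bigl((\mathit{inp}?v \to o,s,p := p,\ s+v,\ p+sv) \seqc{}\\
&\qquad \mathit{req} \to (\mathit{out}!o \to \Skip \ \sqcap\ \mathit{out}!p \to \Skip)\bigr)
\end{align*}
After a trace with $j$ inputs, $\mathit{Spec}$ can have $2^j$ different values of $s_1$. It can output at most two values next, because $U$ does not depend on which shards were used. \qed
\end{example}

\section{Calculating Machines from Programs}
\label{sec:machines}

In this section we put the contract of a polynomial program into a finite form, and define boundedness. We treat termination as an output. For each $\gamma \in \Gamma$ there is an extra channel $\checkmark_\gamma$ without input, and the event $\checkmark_\gamma.x$ reports the final state $(\gamma,x)$.

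\begin{definition}[Machine]
A machine has finitely many nodes, including a start node $q_\gamma$ for each $\gamma \in \Gamma$ and a node $\fin$. Each node has a \emph{head}, which consists of
\begin{enumerate}
\item finitely many transitions $(c,e,\sigma,q')$, where $e$ and $\sigma$ are polynomial maps of $(x,v)$ and $q'$ is a node;
\item finitely many \emph{menus}, each a set of the node's transitions on ordinary channels;
\item possibly a divergence \emph{flag}.
\end{enumerate}
Transitions on channels $\checkmark_\gamma$ are called \emph{exits}, and are exactly the transitions to $\fin$. The head of $\fin$ consists of one empty menu.
\end{definition}

A \emph{configuration} is a pair $(q,x)$ with $x \in K^n$. For any $v \in T_c$, a transition $(c,e,\sigma,q')$ of $q$ takes it to $(q',\sigma(x,v))$ with the event $c.v.e(x,v)$. For a state $s = (\gamma,x)$, let $C_M(s,t)$ be the finite set of configurations that the machine $M$ reaches from $(q_\gamma,x)$ by the sequence of events $t$. If it is nonempty, $t$ is a \emph{trace} of $M$ from $s$. A menu $m$ accepts the events
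\[
\acc(m,x) = \{c.v.e(x,v) \mid (c,e,\sigma,q') \in m,\ v \in T_c\}.
\]
A sequence $t$ is a \emph{divergence} if some prefix of it reaches a flagged node. A pair $(t,X)$ is a \emph{failure} if some $(q,x) \in C_M(s,t)$ has a menu $m$ with $\acc(m,x) \cap X = \emptyset$.

The contract of $M$ takes its divergences and quiescent observations from the divergences and failures without $\checkmark$. It has the terminated observation $(t,(\gamma,x))$ when $t \cat \langle\checkmark_\gamma.x\rangle$ is a trace. Such a trace always carries a failure, and it is a divergence only if $t$ is. So $S \sqsubseteq P$ holds for machines exactly when, from each state, every divergence of $P$ is one of $S$, and every failure $(t,X)$ of $P$ is one of $S$ unless $t$ is a divergence of $S$.

\begin{theorem}\label{thm:machine}
From a polynomial program one can compute a machine with the same contract. If the program uses neither $\Chaos$ nor $\Miracle$, then no node is flagged, and every node has a menu or an exit.
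\end{theorem}

\begin{proof}
We use structural induction, and construct the start node for each $\gamma$. For $\Miracle$ its head is empty. For $\Chaos$ it has a flag, for $\Stop$ one empty menu, and for $\langle\sigma\rangle$ one exit that reports the updated state. For a prefix it has one transition, and one menu containing that transition. The target has one exit, which reports the new control value and the current data.

To \emph{merge} heads is to take the unions of their transitions, of their sets of menus, and of their flags. For $P \sqcap Q$, a fresh start node carries the merge of the two start heads. For $P \ext Q$ we do the same, but the menus are the sets $m \cup m'$, with $m$ and $m'$ menus of the respective start nodes. This is correct because $X$ avoids the events accepted by $m \cup m'$ exactly when it avoids those accepted by $m$ and those accepted by $m'$. For a conditional, $b(\gamma)$ selects the start node.

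For a head $H$ and a polynomial map $f$, let $f \dagger H$ be $H$ with $f(x)$ substituted for $x$ in every transition. For $P \seqc Q$, keep the start nodes of $P$. Remove each exit of $P$, say on $\checkmark_{\gamma'}$ with output $f$, and merge $f \dagger H_{\gamma'}$ into its source node, where $H_{\gamma'}$ is the start head of $Q$ for $\gamma'$. That node now has the initial observations and first transitions of $Q$ from $(\gamma',f(x))$, as sequential composition requires.

For $\while{b}{P}$, let $H_{\gamma}$ be the start head of $P$ if $b(\gamma)$ holds, and that of $\Skip$ otherwise. Replace the exits of $P$ as above, and give the loop the start heads $H_\gamma$. By productivity the start heads of $P$ have no exits, so the replacement leaves them unchanged and is not circular. The observations of the result arise from finitely many terminated runs of $P$ started under $b$, followed by an unfinished run started under $b$ or an exit under $\neg b$. These are the observations of the loop.

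The last claim holds in the remaining base cases, and each construction preserves it. For $\ext$, either one start head has an exit, which is kept, or both have a menu. \qed
\end{proof}

\noindent From now on we identify a program with its machine.

\begin{definition}[Boundedness]
Let $k \ge 1$. A machine is \emph{$k$-bounded} if, for every state $s$, trace $t$ from $s$, channel $c$ (including each $\checkmark_\gamma$) and input $v \in T_c$, there are at most $k$ values $w$ such that $t \cat \langle c.v.w\rangle$ is a trace from $s$. It is \emph{bounded} if it is $k$-bounded for some $k$.
\end{definition}

For a program without $\Chaos$ and $\Miracle$, Theorem~\ref{thm:machine} shows that every trace comes from a quiescent or terminated observation. Boundedness is then a property of the contract alone. The program $\mathit{Spec}$ of Example~\ref{ex:shards} is $2$-bounded.

\section{Polynomial Games and Invariants}
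\label{sec:games}

Here we study games in which a challenger chooses data freely, while a defender chooses among finitely many responses and must keep certain equations true.

\begin{definition}[Polynomial Game]
A game has finitely many \emph{locations} $\lambda$, each with a dimension $m_\lambda$. A \emph{position} is a pair $(\lambda,z)$ with $z \in K^{m_\lambda}$. Each location has finitely many \emph{challenges}. A challenge $a$ has an input type $T_a$ and a finite, possibly empty, set of \emph{responses}. A response $r$ has a target location $\lambda_r$, a polynomial map $g_r$, and an \emph{obligation} $O_r$, which is a closed set of pairs $(z,v)$ given by polynomials.
\end{definition}

For a set $I$ of positions, $\Pre(I)$ consists of the positions $(\lambda,z)$ such that, for every challenge $a$ at $\lambda$ and every $v \in T_a$, some response $r$ to $a$ satisfies
\[
(z,v) \in O_r \quad\text{and}\quad (\lambda_r, g_r(z,v)) \in I.
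\]
Let $W_0$ contain all positions, let $W_{h+1} = \Pre(W_h)$, and let $W = \bigcap_h W_h$. Thus $W_h$ holds the positions from which the defender survives $h$ rounds. Since $\Pre$ is monotone, the sets $W_h$ decrease, and every $I$ with $I \subseteq \Pre(I)$ lies in $W$. We call such an $I$ a \emph{polynomial invariant} if its part $I(\lambda)$ at each location is closed.

The first theorem is the backward method of M\"uller-Olm and Seidl~\cite{MOS04}, which Goubault-Larrecq~\cite{GL10} applied to games.

\begin{theorem}\label{thm:solve}
One can compute defining polynomials for each $W_i(\lambda)$, and an index $h$ with $W_h = W_{h+1} = W$. In particular, $W$ is a polynomial invariant.
\end{theorem}

\begin{proof}
We build ideals $J_i(\lambda)$ over $K_0$ with zero sets $W_i(\lambda)$, starting from the zero ideals. The definition of $\Pre$ uses only the operations of Theorem~\ref{thm:facts}(1). So generators of the ideals $J_i$ yield polynomials that define $W_{i+1}(\lambda)$. Add these to $J_i(\lambda)$ to obtain $J_{i+1}(\lambda)$, whose zero set is $W_{i+1}(\lambda) \cap W_i(\lambda) = W_{i+1}(\lambda)$. By Theorem~\ref{thm:facts}(2) we reach, and can recognise, an $h$ with $J_{h+1}(\lambda) = J_h(\lambda)$ at all locations. Then $W_{h+1} = W_h$, so all later sets equal $W_h$ too. \qed
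\end{proof}

On the face of it, the defender must inspect $z$ and $v$ to choose a response. A \emph{blind strategy} does not. It has finitely many memory states, each attached to a location. For each memory state and challenge it prescribes a response $r$, and a next memory state attached to $\lambda_r$. It \emph{wins} from a memory state and a vector $z$ if every obligation is met in every resulting play.

\begin{theorem}[Blind Strategies]\label{thm:blind}
If $Z \subseteq W(\lambda)$ is irreducible, then some blind strategy has a memory state from which it wins for all $z \in Z$. If $Z$ is given as the image of a type under a polynomial map, such a strategy can be computed.
\end{theorem}

\begin{proof}
Write $W$ at each location as a finite union of irreducible closed sets, and take these sets as the memory states of that location. Let $V$ be one of them, and let $a$ be a challenge there. Since $W = \Pre(W)$, the set $V \times T_a$ is covered by the finitely many closed sets
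\[
\{(z,v) \in O_r \mid g_r(z,v) \in V'\},
\]
where $r$ is a response to $a$ and $V'$ is a memory state of $\lambda_r$. As $V \times T_a$ is irreducible, it lies in one of them. Prescribe the corresponding $r$ and $V'$. If the current vector lies in the current memory state, then the obligation is met and the next vector lies in the next memory state. Finally, the irreducible set $Z$ lies in a single memory state.

To compute a strategy, enumerate the candidates together with their initial memory states. A candidate defines a game whose locations are its memory states and whose challenges have one response each. Solve this game by Theorem~\ref{thm:solve}. By density, the candidate wins on $Z$ exactly when the polynomials for its initial memory state become identically zero on substituting the map that defines $Z$. \qed
\end{proof}

\section{From Bounded Outputs to Bounded Behaviour}
\label{sec:width}

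We now show that a bound on the next output gives a bound on the number of distinct futures. Fix a machine $S$ with node set $Q$. A \emph{path} $\pi$ is a sequence of consecutive transitions. Transitions have no guards, so $\pi$ can be followed from any data value $y$ with any sequence $\bar v$ of inputs of the right types. The resulting sequence of outputs, $\mathit{out}_\pi(y,\bar v)$, is a polynomial map.

\begin{definition}
Configurations $(q,y)$ and $(q',y')$ are \emph{equivalent} if $q = q'$ and $\mathit{out}_\pi(y,\bar v) = \mathit{out}_\pi(y',\bar v)$ for all paths $\pi$ from $q$ and all inputs $\bar v$.
\end{definition}

\begin{lemma}\label{lem:equiv}
\begin{enumerate}
\item Each menu accepts the same events at equivalent configurations. A given transition with a given input takes equivalent configurations to equivalent configurations, with the same event.
\item At each node, equivalence is a closed relation with computable defining polynomials. One can compute $L$ such that paths of length at most $L$ suffice in its definition.
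\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 follows by considering the paths that begin with the given transition. For item~2, take the game with positions $(q,(y,y'))$ and one challenge for each transition $(c,e,\sigma,q')$ of $q$, with input type $T_c$. Its only response has the obligation $e(y,v) = e(y',v)$ and leads to $(q',(\sigma(y,v),\sigma(y',v)))$. Then $W_h$ is agreement on all paths of length at most $h$, and Theorem~\ref{thm:solve} applies. \qed
\end{proof}

\begin{theorem}[Bounded Behaviour]\label{thm:width}
From $S$ one can compute a number $E$ with the following property. If $S$ is $k$-bounded, then every set $C_S(s,t)$ meets at most $|Q|\,k^E$ equivalence classes.
\end{theorem}

\begin{proof}
Fix a node $q$. Let $\pi$ be a path from $q$ of length $\ell_\pi \le L$, and let $r_\pi$ be the number of monomials in $\bar v$ that occur in $\mathit{out}_\pi(y,\bar v)$. The input sequences for $\pi$ form a dense set, so these monomials are linearly independent as functions on it. Hence there are $r_\pi$ input sequences such that every linear combination of the monomials is determined by its values on them. Call $\pi$ paired with one of these sequences a \emph{test}. By Lemma~\ref{lem:equiv}(2), two configurations at $q$ that give the same outputs on all tests are equivalent.

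Consider one test, with channels $c_1,\dots,c_\ell$ and inputs $v_1,\dots,v_\ell$. If $(q,y) \in C_S(s,t)$ gives the outputs $w_1,\dots,w_\ell$ on it, then
\[
t \cat \langle c_1.v_1.w_1,\ \dots,\ c_\ell.v_\ell.w_\ell\rangle
\]
is a trace of $S$ from $s$. By $k$-boundedness, $w_i$ has at most $k$ possible values once $w_1,\dots,w_{i-1}$ are fixed. So the test has at most $k^\ell$ outcomes on $C_S(s,t)$.

It follows that $C_S(s,t)$ meets at most $k^{E_q}$ classes at $q$, where $E_q = \sum_\pi r_\pi\ell_\pi$. Take $E = \max_q E_q$. Computing $E$ requires only $L$ and the numbers $r_\pi$, and not the tests themselves. \qed
\end{proof}

\noindent The bound is uniform because the tests depend only on the node, and not on the trace that led to it.

\section{Decision Procedure for Refinement}
\label{sec:decide}

In this section we express refinement as a polynomial game. Let $S$ and $P$ be machines over the same states and channels, and let $N \ge 1$. The challenger runs $P$. The defender follows at most $N$ configurations of $S$, called \emph{pebbles} as in Etessami's simulations~\cite{Ete02}.

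\begin{definition}[Refinement Game]\label{def:game}
A position of $G_N$ consists of a configuration $(p,x)$ of $P$ and a possibly empty list of at most $N$ configurations $(q_i,y_i)$ of $S$. The nodes form the location and the data form the vector. There is also a sink location without challenges.

If some $q_i$ is flagged, there are no challenges. Otherwise they are as follows.
\begin{enumerate}
\item If $p$ is flagged, there is a challenge with no response.
\item Each menu $m$ of $p$ is a challenge without input. A response names a pebble $i$ and a menu $m'$ of $q_i$. It has the obligation $\acc(m',y_i) \subseteq \acc(m,x)$ and leads to the sink.
\item Each transition $(c,e,\sigma,p')$ of $p$ is a challenge with input $v \in T_c$. A response is a list of at most $N$ pairs, each naming a pebble $i$ and a transition $(c,e',\sigma',q')$ of $q_i$. Its obligation is that $e'(y_i,v) = e(x,v)$ for every listed pair. It leads to $(p',\sigma(x,v))$, with one pebble $(q',\sigma'(y_i,v))$ for each pair.
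\end{enumerate}
The \emph{initial position} for a state $s$ consists of the start configuration of $P$ for $s$, with that of $S$ as its only pebble.
\end{definition}

The obligation in item~2 says that, for each transition of $m'$, with channel $c$ and output $e'$ say,
\[
\forall v \in T_c.\ \bigvee_{(c,e,\sigma,p') \in m} e'(y_i,v) = e(x,v).
\]
This is closed by Theorem~\ref{thm:facts}(1), so $G_N$ is a polynomial game. We can also decide whether all initial positions lie in $W_h$. For each $\gamma$ we substitute $x$ for $y_1$ in the defining polynomials, and check that they become identically zero.

Write $S \sqsubseteq_h P$ if the following holds for every state $s$ and every $t$ of length less than $h$ that is not a divergence of $S$ from $s$: no node in $C_P(s,t)$ is flagged, and every failure $(t,X)$ of $P$ is one of $S$. Divergences are closed under extension, so $S \sqsubseteq P$ holds exactly when $S \sqsubseteq_h P$ holds for all $h$.

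\begin{lemma}\label{lem:game}
\begin{enumerate}
\item If all initial positions of $G_N$ lie in $W_h$, then $S \sqsubseteq_h P$.
\item The converse holds if every $C_S(s,t)$ with $|t| \le h$ meets at most $N$ equivalence classes.
\item Given $S$, $P$ and $h$, it is decidable whether $S \sqsubseteq_h P$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take a run of $P$ from $s$ to $(p,x)$, whose trace $t$ has length less than $h$ and is not a divergence of $S$. We claim that, for each prefix $t'$ of $t$, the set $W_{h-|t'|}$ has a position that consists of the run's current configuration and pebbles from $C_S(s,t')$. The initial position serves for the empty prefix. In such a position no pebble is flagged, so the next transition of the run is a challenge. A successful response to it, with the input used in the run, gives the position for the next prefix.

The last position lies in $W_1$ and has no flagged pebble. So $p$ is not flagged, and for each menu $m$ of $p$ some configuration in $C_S(s,t)$ has a menu that accepts a subset of $\acc(m,x)$. Every failure arising from $(p,x)$ is therefore a failure of $S$.

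(2) Assume $S \sqsubseteq_h P$. Call a position \emph{faithful} for $(s,t)$ if
\begin{itemize}
\item its configuration $(p,x)$ lies in $C_P(s,t)$;
\item no proper prefix of $t$ is a divergence of $S$ from $s$;
\item its pebbles lie in $C_S(s,t)$ and represent every class that meets this set.
\end{itemize}
Initial positions are faithful for the empty trace. We show by induction on $j \le h$ that positions faithful for $(s,t)$ with $|t| \le h-j$ lie in $W_j$. This is trivial for $j = 0$.

For the step, let $|t| \le h-j-1$. If a pebble is flagged, there are no challenges. Otherwise no node in $C_S(s,t)$ is flagged, so $t$ is not a divergence of $S$. By $S \sqsubseteq_h P$, the node $p$ is not flagged.

Let $m$ be a menu of $p$, and let $X$ contain all ordinary events outside $\acc(m,x)$. Then $(t,X)$ is a failure of $P$, and hence of $S$. So some configuration in $C_S(s,t)$ has a menu that accepts a subset of $\acc(m,x)$. By Lemma~\ref{lem:equiv}(1) the pebble equivalent to it does too, which answers the challenge.

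Now let a transition of $p$ with input $v$ extend $t$ to $t'$. Each configuration in $C_S(s,t')$ is a successor of one in $C_S(s,t)$. By Lemma~\ref{lem:equiv}(1), it is equivalent to a successor of a pebble under the same event. List one such successor for each class that meets $C_S(s,t')$. There are at most $N$ of these, and the obligation holds. The new position is faithful for $(s,t')$, so it lies in $W_j$. Hence the original position lies in $W_{j+1}$.

(3) Let $\beta \ge 1$ bound the number of transitions at a node of $S$. Then $|C_S(s,t)| \le \beta^h$ when $|t| \le h$. So items~1 and~2 apply with $N = \beta^h$. \qed
\end{proof}

We can now show that polynomial invariants are complete for bounded specifications.

\begin{theorem}[Completeness]\label{thm:complete}
Let $S$ be $k$-bounded, and let $N = |Q|\,k^E$ as in Theorem~\ref{thm:width}. For every machine $P$ the following are equivalent.
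\begin{enumerate}
\item $S \sqsubseteq P$.
\item Some polynomial invariant of $G_N$ contains all initial positions.
\item For each $\gamma$, some blind strategy wins $G_N$, starting in one fixed memory state, from the initial positions of all states $(\gamma,x)$.
\end{enumerate}
When they hold, the invariant and the strategies can be computed.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:width} and Lemma~\ref{lem:game}, item~1 holds exactly when all initial positions lie in $W$. Items~2 and~3 each imply this inclusion. Conversely, the inclusion gives item~2 by Theorem~\ref{thm:solve}. It gives item~3 by Theorem~\ref{thm:blind}, applied to the irreducible set $\{(x,x) \mid x \in T_0\}$. \qed
\end{proof}

The number $N$ does not depend on the implementation. The invariant mentions no traces or refusal sets. Moreover, when the computation in Theorem~\ref{thm:solve} stops, the polynomials defining $\Pre(W)$ belong to the ideals defining $W$. So a proof assistant can check the invariant by verifying finitely many polynomial identities.

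\begin{theorem}[Decidability]\label{thm:main}
There is an algorithm that takes polynomial programs, or machines, $S$ and $P$ and a number $k \ge 1$, always terminates, and either decides $S \sqsubseteq P$ or correctly reports that $S$ is not $k$-bounded. Consequently there is an algorithm that decides $S \sqsubseteq P$ for all bounded $S$ and all $P$, without being given a bound.
\end{theorem}

\begin{proof}
Compute $N = |Q|\,k^E$, solve $G_N$, and let $h$ satisfy $W_h = W$. If all initial positions lie in $W$, then $S \sqsubseteq P$ by Lemma~\ref{lem:game}(1). Otherwise, decide $S \sqsubseteq_h P$ by Lemma~\ref{lem:game}(3). If this fails, then $S \not\sqsubseteq P$. If it holds, then by Lemma~\ref{lem:game}(2) some $C_S(s,t)$ meets more than $N$ classes. In that case $S$ is not $k$-bounded, by Theorem~\ref{thm:width}.

For the second claim, run the algorithm with $k = 1,2,\dots$ until it gives a decision. \qed
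\end{proof}

\begin{corollary}
Equality of contracts is decidable for polynomial programs without $\Chaos$ and $\Miracle$, provided that a designated one of the two is bounded.
\end{corollary}

\begin{proof}
Let $S$ be bounded, and decide $S \sqsubseteq P$. If this holds, then every failure of $P$ is one of $S$, because $S$ has no divergences. By Theorem~\ref{thm:machine}, every trace of $P$ carries a failure, or does so after an exit. So every trace of $P$ is a trace of $S$, and $P$ is bounded. We can therefore decide $P \sqsubseteq S$ as well. \qed
\end{proof}

\begin{example}
For Example~\ref{ex:shards} one pebble is not enough. In the second round, after the inputs $1,1$ and the event $\mathit{req}$, the program $\mathit{Impl}$ has menus accepting $\{\mathit{out}.0\}$ and $\{\mathit{out}.1\}$. A single configuration of $\mathit{Spec}$ has already fixed $r$.

Two pebbles suffice, with a blind strategy. On $\mathit{inp}$ the defender uses $A_1$. On $\mathit{req}$ it follows both branches of $\Skip \sqcap r := U$. On $\mathit{out}$ it keeps the first pebble if $\mathit{Impl}$ took its left branch, and the second otherwise. From the first input onwards, every pebble satisfies
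\[
s = s_1+s_2 \quad\text{and}\quad p = p_1+p_2+s_1s_2.
\]
In addition, $r = o$ after $\mathit{inp}$. After $\mathit{req}$, the first pebble has $r = o$ and the second has $r = p$. These equations are preserved and imply all obligations, so $\mathit{Spec} \sqsubseteq \mathit{Impl}$. \qed
\end{example}

\section{Conditions on Data and Undecidability}
\label{sec:limits}

An implementation often resolves the choices of its specification by inspecting data. Here we give a condition under which the procedure remains exact for such implementations, and then show where decidability fails.

Let $P$ be a program whose conditionals may test arbitrary properties of the state. Let $P^\circ$ be obtained by replacing each conditional that inspects data with $\sqcap$, and assume that $P^\circ$ is a polynomial program.

The construction in Theorem~\ref{thm:machine} then gives a \emph{guarded machine} for $P$. This is the machine of $P^\circ$, in which every transition, menu and flag is enabled only on some set of data values. At a conditional, the two merged heads are restricted to $b$ and $\neg b$. When an exit with output $f$ is replaced, the sets of the inserted head are pulled back along $f$ and intersected with the set of the exit. When two menus are joined, their sets are intersected. When flags are merged, their sets are united.

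Call $P$ \emph{generic} if the following holds for every path from a start node and every menu or flag at its last node. The tuples $(x,\bar v)$ of initial data and inputs that enable the whole path, and then that menu or flag, form a dense set.

\begin{theorem}\label{thm:generic}
Let $S$ be a polynomial program. Then $S \sqsubseteq P^\circ$ implies $S \sqsubseteq P$, and the converse holds if $P$ is generic. So refinement is decidable for bounded $S$ and generic $P$.
\end{theorem}

\begin{proof}
Every observation of $P$ is one of $P^\circ$, which gives the first claim. For the converse, fix $\gamma$, a path $\pi$ of $P^\circ$ from its start node for $\gamma$, and a menu $m$ at the last node. Let $t$ and $x'$ be the trace and the final data, as functions of $(x,\bar v)$.

Consider the following condition on $(x,\bar v)$. Either $t$ is a divergence of $S$ from $(\gamma,x)$, or some configuration in $C_S((\gamma,x),t)$ has a menu that accepts a subset of $\acc(m,x')$. This is a finite disjunction, over paths of $S$ with the same channels as $\pi$ or a prefix of $\pi$, and over their final menus and flags. Each disjunct consists of equations between outputs and at most one inclusion between menus. So the condition is closed.

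If $S \sqsubseteq P$, the condition holds on a dense set, and hence everywhere. A flag is treated in the same way, using only the first alternative. Thus $S \sqsubseteq P^\circ$. \qed
\end{proof}

For instance, replace the internal choice of $\mathit{Impl}$ by a conditional on $s > 100$. Along any path, each guard confines the latest input to a half-line determined by the earlier inputs. A set obtained by choosing each coordinate in turn from an infinite set is dense. So this implementation is generic.

The next theorem adapts familiar reductions; compare~\cite{Gri68}.

\begin{theorem}\label{thm:limits}
Let $K = \mathbb{Q}$.
\begin{enumerate}
\item Refinement of polynomial programs is undecidable if $S$ is not required to be bounded, even when $P$ uses no data.
\item Refinement is undecidable if either $S$ or $P$ may contain one equality test on data, even when both are deterministic and have no outputs.
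\item For $1$-bounded $S$, refinement of polynomial programs has no primitive recursive decision procedure.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance $(g_a,h_a)_{a \in A}$ of Post's correspondence problem over the letters $1$ and $2$. Let $[u]$ be the value of the word $u$ in base $3$, which determines $u$. Let $B = 3^m$, where $m \ge 1$ bounds the lengths of all $g_a$ and $h_a$. Let $\sigma_a$ be the update
\[
x,y := 3^{|g_a|}x+[g_a],\ 3^{|h_a|}y+[h_a].
\]
Starting from $x = y = 0$, the updates for a nonempty word $u \in A^\ell$ give $0 \le x,y < B^\ell$. They give $x = y$ exactly when $u$ is a solution.

(1) Define
\begin{align*}
R &= \Box_{a \in A}\ a \to \Skip,\\
R' &= \Box_{a \in A}\ \textstyle\bigsqcap_{0 \le d < B^2}\ \bigl((a \to \langle\sigma_a\rangle) \seqc z := B^2z+d\bigr),\\
P &= R \seqc \while{\mathit{true}}{(R \ext \mathit{out}!0 \to \Stop)},\\
S &= x,y,z := 0,0,0 \seqc R' \seqc{}\\
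&\qquad \while{\mathit{true}}{(R' \ext \mathit{out}!((x-y)^2-z-1) \to \Stop)}.
\end{align*}
After $u \in A^\ell$ with $\ell \ge 1$, every menu of either program accepts all letters and one output. The variable $z$ can be any integer with $0 \le z < B^{2\ell}$, so $S$ can offer $\mathit{out}.0$ exactly when $x \ne y$. Hence $S \sqsubseteq P$ exactly when the instance has no solution.

(2) Compare $\while{\mathit{true}}{R}$ with
\[
x,y := 0,0 \seqc \while{\mathit{true}}{\bigl((\Box_{a \in A}\ a \to \langle\sigma_a\rangle) \seqc (\cond{\Stop}{x = y}{\Skip})\bigr)}.
\]
They are equal if there is no solution. If there is one, the second program has a deadlock that the first lacks, and lacks a trace that the first has. Then neither refines the other.

(3) A deterministic polynomial automaton has an initial vector over $\mathbb{Q}$, one polynomial update for each letter, and a polynomial output. Whether its output is zero on all words has no primitive recursive decision procedure~\cite{BDSW17}. Let $P$ initialise the vector and then repeatedly offer every letter with its update, together with $\mathit{out}!e \to \Stop$ for the output $e$. Let $S$ do the same with output $0$. Then $S$ is $1$-bounded, and $S \sqsubseteq P$ exactly when the automaton's output is always zero. \qed
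\end{proof}

\section{Finite-Valued Transducers}
\label{sec:trans}

In this section we apply our results to machines whose only output comes at termination. A \emph{nondeterministic polynomial automaton} has finitely many states, registers over $K$, and finitely many initial configurations with entries in $K_0$. Each transition reads a letter and applies a polynomial update. Some states have a polynomial output map. The automaton relates a word to the outputs of its runs on that word. It is \emph{$k$-valued} if no word has more than $k$ outputs, and \emph{finite-valued} if it is $k$-valued for some $k$.

A \emph{streaming string transducer} has words in its registers, and its updates and outputs concatenate registers and letters. By the list encoding of \S\ref{sec:prelim} it is a polynomial automaton. It is \emph{copyless} if no update uses a register twice, and \emph{copyful} if this is not required.

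\begin{theorem}\label{thm:trans}
The following hold for nondeterministic polynomial automata, and for nondeterministic copyful streaming string transducers.
\begin{enumerate}
\item Inclusion of the relation of an arbitrary automaton in that of a finite-valued one is decidable. So is equivalence of finite-valued automata.
\item From a $k$-valued automaton and $k$, one can compute $k$ deterministic automata of the same kind whose union defines the same relation.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard the automaton as a machine with one control value, padding outputs and registers to a common dimension. Letters are channels without data, and output maps are exits. The start head is the merge of the heads of the initial states, with the initial register values substituted. There are no flags, and no menus except at $\fin$. Refinement is now inclusion of relations, and $k$-bounded means $k$-valued. So item~1 follows from Theorem~\ref{thm:main}.

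For item~2, take $N$ from Theorem~\ref{thm:width}. Fix any initial data, and let $C(u)$ be the set of configurations reached by the word $u$. Consider the game whose positions are lists of at most $N$ pebbles, together with a sink. It has two kinds of challenge.
\begin{itemize}
\item For a letter $a$, a response lists at most $N$ pairs of a pebble and one of its $a$-transitions. The listed successors are the new pebbles. The obligation is that every $a$-successor of every pebble is equivalent to a listed successor.
\item For the end of the word, a response lists at most $k$ pairs of a pebble and one of its exits, and leads to the sink. The obligation is that every exit of every pebble has the same output as a listed pair.
\end{itemize}
Both obligations are closed, by Lemma~\ref{lem:equiv}(2) and Theorem~\ref{thm:facts}(1).

Say that a position \emph{represents} $u$ if its pebbles lie in $C(u)$ and meet every class that $C(u)$ meets. From such a position, each challenge has a response that meets its obligation, by Theorem~\ref{thm:width} and $k$-valuedness. By Lemma~\ref{lem:equiv}(1), any such response to $a$ leads to a position that represents $ua$. Any such response to the end of the word lists exactly the outputs for $u$. So the position holding only the start configuration lies in $W$. A single point is irreducible, so Theorem~\ref{thm:blind} computes a blind strategy that wins from it.

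Now build a deterministic automaton whose states are the memory states of this strategy, with $N$ copies of the registers. On a letter, the strategy names an old pebble and a transition for each new pebble. Fill the new copy by applying that transition's update to the old copy. For $1 \le j \le k$, let the $j$th automaton output the value of the $j$th listed exit, if there is one. The union of these automata defines the original relation. Their updates and outputs are instances of the original ones, so a string transducer yields string transducers. \qed
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have shown that refinement of a bounded polynomial specification by any polynomial program is decidable, and that the invariant needed for its proof can be computed. For this class, the calculational strategy of~\cite{FYCW18} can be completed without help from the user.

Refinement checking for CSP rests on normalising a finite-state specification~\cite{Roscoe}. Data independence~\cite{Laz99} extends it to infinite types on which programs do no arithmetic. CSP-Prover~\cite{IR08} and Isabelle/UTP~\cite{FYCW18,FYCW21} accept far more general programs, but rely on interactive proof. Theorem~\ref{thm:width} plays the role of normalisation for our class.

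Hilbert's basis theorem has been used to decide polynomial assertions~\cite{MOS04}, polynomial games~\cite{GL10}, and equivalence of deterministic automata and transducers~\cite{BDSW17,SMK18}. Theorem~\ref{thm:solve} is that method. That finitely many experiments distinguish the states of a polynomial system is known from control theory~\cite{Son79}. Simulation with several pebbles is due to Etessami~\cite{Ete02}, for finite automata. Bell and Smertnig~\cite{BS21} use irreducible components as states to determinise weighted automata, and Theorem~\ref{thm:blind} applies a similar idea to games. Our contribution is the uniform bound of Theorem~\ref{thm:width}, the completeness and decidability results for nondeterministic specifications, and the use of blind strategies.

For transducers, Culik and Karhum\"aki~\cite{CK86} decided equivalence in the finite-valued one-way case, and Weber~\cite{Web96} proved the decomposition. Muscholl and Puppis~\cite{MP19} extended the first result to copyless streaming transducers. Like ours, these two decidability proofs combine a compactness theorem with a bound on inequivalent alternatives. Filiot et al.~\cite{FJLMPW25} extended the decomposition to copyless streaming transducers, with elementary complexity, and also decided finite-valuedness. For copyful transducers, Filiot and Reynier~\cite{FR14} decided single-valuedness and deterministic equivalence. We know of no earlier treatment of the finite-valued copyful or polynomial case.

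Several questions remain. We do not decide whether a specification is bounded. We have not treated parallel composition or hiding, and the buffer of~\cite{FYCW18} lies outside our class because it uses head and tail. The proofs have not been mechanised. A natural next step is a tactic that computes the invariant externally and checks its polynomial identities in Isabelle/UTP.

\end{document}
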